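# SMALL LINEAR MATRIX INEQUALITIES FOR POSITIVE PSEUDOPOLYNOMIAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genin, Hachez, Nesterov, and Van Dooren described the $m\times m$ pseudopolynomial matrices of degree $n$ that are nonnegative on the unit circle by one linear matrix inequality (LMI) of order $(n+1)m$. They did the same in degree $2n$ on the real and imaginary axes. This order is reduced here in two ways, and each reduction is given a converse. First, on a generic linear subspace of dimension $r\le 2nm$, nonnegativity is described exactly by finitely many LMIs of order $1+\lfloor r/2\rfloor$, independently of $n$ and $m$. For $m\ge2$, unlike the scalar case, genericity cannot be dropped: for infinitely many $n$, the matrices supported on a suitable set of 91 monomials require order at least $\lfloor m/2\rfloor n/72$. Second, for $1\le d\le n$, the whole cone is described to a congruence-invariant relative accuracy $\varepsilon$ by $\mathcal O(R_0)$ LMIs of order $md$, where $R_0=(n/d)\varepsilon^{-1/(2d)}$. For fixed $m\ge2$ and $d$, any description of this accuracy by LMIs of order less than $m(d+1)$ needs $R_0^{2d/(2d+1)-o(1)}$ of them.

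**Key words.** convex optimization, positive polynomials, matrix polynomials, semidefinite extension degree

**AMS subject classifications.** 14P10, 47A68, 90C22

## 1. Introduction.

The subject of this paper is the size of the LMIs needed to express that a polynomial matrix is nonnegative definite on the real line, the imaginary axis, or the unit circle. Building on the scalar theory of Nesterov [13], Genin, Hachez, Nesterov, and Van Dooren [8] parametrized these matrices by a single nonnegative definite Gram matrix of order $(n+1)m$. In semidefinite optimization, several small LMIs are often preferable to a large one. It is therefore natural to ask when this Gram matrix can be replaced by smaller ones.

Much is known for $m=1$. Following work of Fawzi [7], Averkov [1] proved that the order $n+1$ is necessary for an exact description of the whole cone. On a subspace of dimension $r$, however, the order $1+\lfloor (r-1)/2\rfloor$ is enough, whatever the degree. This is due to Averkov and Scheiderer [2] for spans of monomials and to Scheiderer [15] in general. If an error $\varepsilon$ is tolerated and $n$ is fixed, a number of scalar inequalities polynomial in $\log(1/\varepsilon)$ suffices. This follows by combining the approximation of Ben-Tal and Nemirovski [3] with the product argument of Bogomolov, Fiorini, Maksimenko, and Pashkovich [5]. In the matrix case, later refinements concern the rank of the Gram matrix [11] and sufficient tests in the Bernstein basis [12]. We know of no earlier degree-independent exact description for matrices, nor of a lower bound for approximate descriptions of their cone.

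Section 2 recalls the parametrization of [8] and fixes the terminology.

Section 3 gives the exact reduction. Suppose that, in a given subspace, the determinant of every nonzero nonnegative matrix has only zeros of multiplicity at most $\nu$ on the contour. Then finitely many LMIs of order $1+\lfloor\nu/2\rfloor$ describe nonnegativity on that subspace. A generic subspace of dimension $r\le2nm$ satisfies this hypothesis with $\nu=r$. For such data, Scheiderer's scalar bound thus holds, to within one, for matrices of every size.

Section 4 treats the whole cone. An elementary localization describes it to relative accuracy $\varepsilon$ by at most $44(n/d)\varepsilon^{-1/(2d)}$ LMIs of order $md$, for any $1\le d\le n$. The accuracy is measured in a way that is invariant under constant congruences.

Section 5 provides the tools for the converse results. The main one turns an arbitrary semidefinite description of a congruence-invariant family into Gram-type identities, without enlarging the blocks.

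Section 6 shows that the construction of section 4 is nearly optimal for $m\ge2$. The exponent $1/(2d)$ cannot be brought below $1/(2d+1)$, even with LMIs of order $m(d+1)-1$. When the number of LMIs is limited to a fixed power of $1/\varepsilon$, this determines the least order to within $m$, and in a range of cases exactly.

Section 7 shows that section 3 needs a hypothesis on the subspace. The theorems of [2, 15] fail for every $m\ge2$, since a fixed number of monomials can force an order proportional to $nm$.

## 2. Nonnegative matrices and their representations.

*Real axis.* Let $\mathcal H$ be the real space of $m\times m$ polynomial matrices $P(x)$ of degree at most $2n$ with Hermitian coefficients. Let $\mathcal K\subset\mathcal H$ be the cone of those with $P(x)\succeq0$ on $\mathbb R$. The multiplicity of $\infty$ as a zero of $\det P$ is $2nm-\deg\det P$. The paraconjugate of a polynomial matrix $G$ is $G_*(x)=G(\bar x)^*$.

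*Unit circle and imaginary axis.* The substitution
$$\Phi(\theta)=(1+x^2)^{-n}P(x),\qquad x=\tan(\theta/2),\tag{2.1}$$
identifies $\mathcal H$ with the para-Hermitian pseudopolynomial matrices of degree at most $n$ in $z=e^{\mathrm i\theta}$. It preserves nonnegativity and multiplicities, and $P$ and $\Phi$ will be used interchangeably. The imaginary axis is obtained from $s=\mathrm ix$. It is therefore enough to study $\mathcal K$.

**THEOREM 2.1** ([8, Theorem 4.2]). *Let $\Pi(x)=[I_m,xI_m,\dots,x^nI_m]^T$. Then $P\in\mathcal K$ if and only if $P=\Pi_*Y\Pi$ for some $Y\succeq0$ of order $(n+1)m$.*

Behind this theorem is the spectral factorization: every $P\in\mathcal K$ equals $G_*G$ for a complex $m\times m$ polynomial matrix $G$ of degree at most $n$ (see [8, 11]).

**DEFINITION 2.2.** *A cone $\mathcal C$ is represented by $R$ LMIs of order $k$ if*
$$\mathcal C=\{\pi(\xi):\ \xi\in\mathcal L,\ L_1(\xi)\succeq0,\dots,L_R(\xi)\succeq0\},$$
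*where $\mathcal L$ is a finite-dimensional real space, $\pi$ is linear, and the $L_j$ are linear maps into Hermitian matrices of order at most $k$.*

Auxiliary variables and linear equations are thus free. Finite sums and intersections of cones do not increase the order.

The following interval form of Theorem 2.1 is known; see Dette and Studden [6].

**LEMMA 2.3.** *Nonnegativity on $[-1,1]$ of an $m\times m$ Hermitian polynomial matrix $T(t)$ of degree at most $2d-1$ is represented by two LMIs of order $md$.*

*Proof.* Apply Theorem 2.1 to the even polynomial matrix $(1+x^2)^{2d-1}T\big((x^2-1)/(x^2+1)\big)$. Averaging over $x\mapsto-x$ splits its Gram matrix into an even and an odd block, each of order $md$. ∎

Besides dimension counts, three standard facts on semialgebraic sets will be used [4]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $\mathbb R^p$ is analytic outside the zero set of a nonzero polynomial.
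- A positive nonincreasing semialgebraic function of $\kappa\ge2$ is at least $\kappa^{-C}$ for some $C$.

## 3. Exact parametrization on a subspace.

Consider the constraint $\sum_{l=1}^r u_lA_l(x)\succeq0$ for all $x\in\mathbb R$, in real variables $u_l$. It defines the cone $\mathcal V\cap\mathcal K$, where $\mathcal V$ is the span of the $A_l$. The idea is to split off from a spectral factor only the zeros that lie near a given point, as in the theory of spectral divisors [9]. The remaining factor is locally invertible and can be absorbed in fixed scalar weights.

**THEOREM 3.1.** *Let $\mathcal V\subset\mathcal H$ be a linear subspace. Suppose that, for every nonzero $P\in\mathcal V\cap\mathcal K$, the determinant of $P$ is not identically zero and its zeros on $\mathbb R\cup\{\infty\}$ have multiplicity at most $\nu$. Then $\mathcal V\cap\mathcal K$ is represented by finitely many LMIs of order $1+\lfloor\nu/2\rfloor$.*

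*Proof.* Let $\mathcal G$ be the compact set of $m\times m$ polynomial matrices $G$ of degree at most $n$ that have unit coefficient norm and satisfy $G_*G\in\mathcal V$. Every nonzero element of $\mathcal V\cap\mathcal K$ is a positive multiple of some $G_*G$ with $G\in\mathcal G$.

Fix $G^0\in\mathcal G$ and $x_0\in[-1,1]$, and translate $x_0$ to $0$. The Smith form gives
$$G^0=E^0D^0F,\qquad D^0=\operatorname{diag}(x^{e_1},\dots,x^{e_m}),$$
with $F$ unimodular, $E^0$ polynomial, and $E^0(0)$ invertible. By hypothesis, $e=\sum e_j\le\lfloor\nu/2\rfloor$. Let $\mathcal W$ be the $e$-dimensional complex space of polynomial row vectors whose $j$th entry has degree less than $e_j$. Let $h$ bound the degree of $GF^{-1}$ for all $G\in\mathcal G$.

Consider the map
$$(E,S)\mapsto E(D^0+S),$$
where $\deg E\le h$ and the $m$ rows of $S$ lie in $\mathcal W$. It takes values in the space of matrices whose $j$th column has degree at most $h+e_j$. Source and target both have complex dimension $m^2(h+1)+me$.

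Its derivative at $(E^0,0)$ is injective. Indeed, if $\dot ED^0+E^0\dot S=0$, then $x^{e_j}$ divides the $j$th column of $E^0\dot S$. Since $E^0(0)$ is invertible, it also divides the $j$th column of $\dot S$. Hence $\dot S=0$, and then $\dot E=0$. By the inverse function theorem, every $G\in\mathcal G$ near $G^0$ factors as
$$G=E(D^0+S)F,\tag{3.1}$$
with $E\to E^0$ as $G\to G^0$.

Choose constant row vectors $c_1,\dots,c_{m^2}$ such that the matrices $c_\alpha^*c_\alpha$ form a basis of the Hermitian matrices and sum to $E^0(0)^*E^0(0)$. Any basis of nonnegative rank-one matrices has a positive definite sum, so a congruence achieves this. Write
$$E_*E=\sum_\alpha\lambda_\alpha(x)\,c_\alpha^*c_\alpha$$
with real polynomials $\lambda_\alpha$ of degree at most $2h$. For $E=E^0$, one has $\lambda_\alpha(0)=1$.

Let $\beta_0,\dots,\beta_{2h}$ be the Bernstein basis of an interval $I$ centered at $0$. As $I$ shrinks, the Bernstein coefficients of a polynomial tend to its value at $0$. One can therefore fix $I$, and then a neighborhood $\mathcal N$ of $G^0$, so that every $\lambda_\alpha$ has positive Bernstein coefficients whenever $G\in\mathcal N$.

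The row $c_\alpha(D^0+S)F$ belongs to the space $(\mathbb C\,c_\alpha D^0+\mathcal W)F$. This space has dimension at most $e+1$ and does not depend on $G$. Let the rows of $\Pi_\alpha$ be a basis of it. For $G\in\mathcal N$, (3.1) now yields
$$G_*G=\sum_{\alpha,i}\beta_i\,(\Pi_\alpha)_*\,Y_{\alpha i}\,\Pi_\alpha,\qquad Y_{\alpha i}\succeq0.\tag{3.2}$$
As the $Y_{\alpha i}$ vary, the right-hand sides form a cone represented by LMIs of order $e+1$. All its members are nonnegative on $I$.

Finitely many of the sets $\mathcal N\times\operatorname{int}I$ cover $\mathcal G\times[-1,1]$. By the Lebesgue number lemma, $[-1,1]$ can be divided into finitely many intervals $I'$ such that each $\{G\}\times I'$ lies in a member of this cover. Let $\mathcal C(I')$ be the sum of the cones (3.2) attached to the members with $I\supset I'$. It contains $\mathcal V\cap\mathcal K$, and its elements are nonnegative on $I'$.

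The same construction, applied to $x^{2n}P(1/x)$, deals with $|x|\ge1$. The intersection of $\mathcal V$ with all the resulting cones is $\mathcal V\cap\mathcal K$. ∎

**THEOREM 3.2.** *Let $1\le r\le2nm$. For all $(A_1,\dots,A_r)\in\mathcal H^r$ outside a semialgebraic set of lower dimension, the span $\mathcal V$ of the $A_l$ satisfies the hypothesis of Theorem 3.1 with $\nu=r$. Hence $\mathcal V\cap\mathcal K$ is represented by finitely many LMIs of order $1+\lfloor r/2\rfloor$.*

*Proof.* In the complexification of $\mathcal H$, let $Z$ be the homogeneous variety defined by $x^{r+1}\mid\det P$.

Regard $\mathbb C[y]$ as a free module over $\mathbb C[x]$, where $x=y^m$, with basis $1,y,\dots,y^{m-1}$. For $\deg f\le r$, let $M_f(x)$ be the matrix of multiplication by $f(y)$. Its entries have degree at most $2n$, because $r\le2nm$. Moreover,
$$\det M_f(y^m)=\prod_{\zeta^m=1}f(\zeta y).$$
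For $f\ne0$, the order of $\det M_f$ at $x=0$ thus equals that of $f$ at $y=0$, which is at most $r$. The matrices $M_f$ therefore form a subspace of dimension $r+1$ that meets $Z$ only at $0$. It follows that $Z$ has codimension at least $r+1$, and so $Z\cap\mathcal H$ has real codimension at least $r+1$ in $\mathcal H$.

Rotating the circle in (2.1) gives the same bound at every point $x_0\in\mathbb R\cup\{\infty\}$. Consider the triples $(A,u,x_0)$, with $u$ on the unit sphere of $\mathbb R^r$, for which $\det\sum u_lA_l$ vanishes at $x_0$ to order at least $r+1$. They form a semialgebraic set of dimension at most
$$\dim\mathcal H^r-(r+1)+(r-1)+1<\dim\mathcal H^r.$$
Its projection to $\mathcal H^r$ is the exceptional set. ∎

In particular, the theorem applies to almost all strictly feasible constraints in $r\le2nm$ variables.

For $e\le n$, the matrices $\operatorname{diag}(f,\bar fI_{m-1})$, where $f$ is a real trigonometric polynomial of degree at most $e$ and $\bar f$ is its mean, satisfy the hypothesis of Theorem 3.1 with $\nu=2e$. Their cone needs order $e+1$ by [1], whose argument applies equally to Hermitian LMIs. The bound of Theorem 3.1 is thus attained for every $m$.

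## 4. Parametrization of the whole cone to a given accuracy.

Let $0<\varepsilon\le1/3$.

**DEFINITION 4.1.** *A cone $\mathcal C\subset\mathcal K$ is $\varepsilon$-accurate if it contains every $\Phi\in\mathcal H$ for which there is a constant matrix $U\succ0$ with*
$$\varepsilon U\preceq\Phi(\theta)\preceq U\quad\text{for all }\theta.\tag{4.1}$$

Membership in $\mathcal C$ is an exact certificate of nonnegativity. Conversely, if $0\preceq\Phi\preceq U$, then $(1-\varepsilon)\Phi+\varepsilon U\in\mathcal C$. Like $\mathcal K$ itself, condition (4.1) does not depend on the choice of a basis of $\mathbb C^m$.

For $1\le d\le n$, put
$$R_0=\frac nd\,\varepsilon^{-1/(2d)}.\tag{4.2}$$
The next construction uses only the standard device of piecewise Taylor approximation. Its interest lies in its near optimality, proved in section 6.

**THEOREM 4.2.** *For all $m\ge1$ and $1\le d\le n$, some $\varepsilon$-accurate cone is represented by at most $44R_0$ LMIs of order $md$.*

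*Proof.* Let $J=\lceil10R_0\rceil$. For $0\le j<J$, let $T_j(t)$ be the Taylor polynomial of degree $2d-1$, at $t=0$, of $\Phi(\pi(2j+t)/J)$. Define $\mathcal C$ by the existence of a Hermitian matrix $U$ such that
$$\tfrac\varepsilon2U\preceq T_j(t)\preceq2U\qquad(-1\le t\le1,\ 0\le j<J).\tag{4.3}$$
By Lemma 2.3, this takes $4J\le44R_0$ LMIs of order $md$.

Fix a vector $v$, and set $f=v^*\Phi v$ and $u=v^*Uv$. Bernstein's inequality $\|f'\|_\infty\le n\|f\|_\infty$ shows that $v^*T_jv$ differs from $f$ on the $j$th arc by at most
$$\frac{(\pi n/J)^{2d}}{(2d)!}\|f\|_\infty\le\Big(\frac{\pi e}{20}\Big)^{2d}\varepsilon\|f\|_\infty\le\frac\varepsilon5\|f\|_\infty .$$
Hence (4.1) implies (4.3).

Conversely, (4.3) gives $u\ge0$ and $\|f\|_\infty\le2u+\|f\|_\infty/5$. Thus $\|f\|_\infty\le5u/2$, and $f\ge\varepsilon u/2-\varepsilon\|f\|_\infty/5\ge0$. ∎

If $d=\lceil\log(1/\varepsilon)\rceil\le n$, the sum of the orders is $\mathcal O(nm)$, as in Theorem 2.1. The number of Gram variables drops from $(n+1)^2m^2$ to $\mathcal O(nm^2\log(1/\varepsilon))$.

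## 5. The structure of arbitrary representations.

From now on, $m\ge2$. A function is called a *sum of squares from* a finite family of function spaces if it equals $\sum|\varphi|^2$, with each $\varphi$ in one of these spaces. By diagonalizing Gram matrices, one may assume that a space $\mathcal E$ contributes at most $\dim\mathcal E$ terms.

### 5.1. Reduction to Gram-type identities.

The first step below is the factorization argument of Gouveia, Parrilo, and Thomas [10]. Passing to lowest-order terms of a semialgebraic factorization is an idea of Scheiderer [14]. Here it is carried out in the vector variable only, and the dimensions are kept under control.

**PROPOSITION 5.1.** *Let $\mathcal C\subset\mathcal K$ be represented by $R$ LMIs of order $k$. Let $\mathcal S\subset\mathcal C$ be a set of real symmetric polynomial matrices that is invariant under $P\mapsto T^TPT$ for all $T\in GL_m(\mathbb R)$. Let $1\le s\le m$. Then there are a cofinite set $\Omega\subset\mathbb R$ and at most $kR$ complex spaces $\mathcal E$ of analytic maps $\psi:\Omega\to\mathbb C^{1\times m}$ with the following properties.*

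(i) *Each $\mathcal E$ has dimension at most $k$, and its projection on the last $s$ components has dimension at most $k/\lfloor m/s\rfloor$.*

(ii) *Every $P\in\mathcal S$ satisfies*
$$v^TP(x)v=\sum_\psi|\psi(x)v|^2\qquad(x\in\Omega,\ v\in\mathbb R^m),\tag{5.1}$$
*with at most $k$ terms from each $\mathcal E$.*

*Proof.* The following limit principle is used twice. Suppose that finitely many vectors of functions $\varphi^\eta$ converge pointwise as $\eta\downarrow0$, and that each limit $\varphi^0$ has linearly independent entries. Suppose also that there are constant matrices $Y^\eta\succeq0$ such that $F=\sum(\varphi^\eta)^*Y^\eta\varphi^\eta$ holds at each given point for all small $\eta$. Evaluation at finitely many points where the values of $\varphi^0$ span shows that the $Y^\eta$ stay bounded. Passing to a subsequence, one finds that $F$ is a sum of squares from the spans of the entries of the vectors $\varphi^0$.

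*Step 1: factorization.* Replace $\mathcal L$ by the span of its feasible cone, and compress each $L_j$ to its range at an interior point of that cone. The representation is then strictly feasible.

For $y\in\mathbb R^{m-1}$ and $v=(1,y)^T$, put $F_P(x,y)=v^TP(x)v$. This linear functional of $P$ is nonnegative on $\mathcal C$. Conic duality gives matrices $B_j(x,y)\succeq0$ with
$$F_{\pi(\xi)}(x,y)=\sum_j\operatorname{tr}\big(L_j(\xi)B_j(x,y)\big)\qquad(\xi\in\mathcal L).$$
Choose them semialgebraically. The entries of each column of each $B_j^{1/2}$ span a space of dimension at most $k$. Every $F_P$ with $P\in\mathcal C$ is a sum of squares from these spaces, of which there are at most $kR$.

*Step 2: linearization.* For a suitable $y_0$ and a cofinite set $\Omega$, all these functions are analytic near $\Omega\times\{y_0\}$. Translation of $y$ is induced by a real congruence, so one may take $y_0=0$.

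Work modulo the functions that vanish near $\Omega\times\{0\}$. In each space, choose a basis adapted to the filtration by the order of vanishing in $y$. The lowest homogeneous parts in $y$ of its elements are then linearly independent. If $\varphi$ has order $o$, then $\eta^{-o}\varphi(x,\eta y)$ converges pointwise to its lowest part.

For $P\in\mathcal S$ and $\eta>0$, congruence by $\operatorname{diag}(1,\eta^{-1}I_{m-1})$ gives $P'\in\mathcal S$ with $F_P(x,y)=F_{P'}(x,\eta y)$. By the limit principle, $F_P$ is a sum of squares from the spans of the lowest parts. These consist of polynomials in $y$ with coefficients analytic on $\Omega$. Since $F_P$ has degree at most two in $y$, only functions affine in $y$ can occur. Write them as $\psi(x)(1,y)^T$ and homogenize. This proves (5.1) with spaces $\mathcal E$ of dimension at most $k$.

*Step 3: the last components.* For $T\in GL_m(\mathbb R)$, let $\mathcal E(T)$ consist of the $\psi\in\mathcal E$ for which the first $m-s$ entries of $\psi T$ vanish. It is the kernel of a map that depends linearly on $T$, so its dimension is minimal on a dense open set.

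Suitable permutation matrices give $\lfloor m/s\rfloor$ such subspaces supported on disjoint sets of components. Their sum is direct, so the minimal dimension is at most $k/\lfloor m/s\rfloor$. Choose $T$ attaining the minimum for all the spaces. By the invariance of $\mathcal S$, each $\mathcal E$ may be replaced by $\mathcal ET$. We may thus assume that $T=I$.

Let $D_\eta=\operatorname{diag}(I_{m-s},\eta I_s)$. Again by invariance, (5.1) holds with the spaces $\mathcal ED_\eta$. Complete a basis of $\mathcal E(I)$ to a basis of $\mathcal E$ by elements $\chi$. The same basis of $\mathcal E(I)$, together with the $\chi D_\eta$, is a basis of $\mathcal ED_\eta$. It converges to a linearly independent system in which the limits of the $\chi D_\eta$ have their last $s$ entries equal to zero. The limit principle now gives (i) and (ii). ∎

### 5.2. Extension of linear relations.

The next lemma carries relations of low degree from a set to the surrounding space.

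**LEMMA 5.2.** *Let $\Gamma\subset\mathbb C^p$, let $\mathbf e:\Gamma\to\mathbb C^h$ be any map, and let $\mathcal P$ be the space of polynomials of degree at most $d$ in each variable. There are a nonzero polynomial $\mu$, of degree at most $dh$ in each variable, and a rational $h\times h$ matrix $Q$ with denominator $\mu$, such that*

(a) *$\rho Q=0$ for every $\rho\in\mathcal P^{1\times h}$ that satisfies $\rho\,\mathbf e=0$ on $\Gamma$;*

(b) *$Q\mathbf e=\mathbf e$ at every point of $\Gamma$ where $\mu\neq0$.*

*Proof.* Form a matrix whose rows are a basis of the relations $\rho$ in (a). If there are none, take $\mu=1$ and $Q=I$. Otherwise, let $\mu=\det A$ be a nonzero minor of maximal order. After a permutation of the columns, its rows are $[A\ \ B]$. They span all the rows over the field of rational functions. Then
$$Q=\begin{bmatrix}0&-A^{-1}B\\0&I\end{bmatrix}$$
has both properties. ∎

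## 6. Near optimality of the localized parametrization.

### 6.1. A rank inequality.

**LEMMA 6.1.** *Let $1\le d\le k$ and $M=4dk+2$. There is a constant $C$, depending only on $k$, with the following property. Let $\kappa\ge2$, and let $t_1,\dots,t_M\in[0,1]$ have mutual distances at least $1/\kappa$. Let $H$ and $W$ be complex $M\times M$ matrices with $\operatorname{rank}H\le k$, $\operatorname{rank}W\le d$, and $|H_{ii}|\ge1$ for all $i$. Then*
$$\max_{i,j}\big|H_{ij}(t_j-t_i)^d-W_{ij}\big|\ge\kappa^{-C}.\tag{6.1}$$

*Proof.* We first prove an exact statement: if $H$ has rank at most $k$ and has $2dk+1$ nonzero entries in distinct rows and columns, then the matrix $\widehat H=[H_{ij}(t_j-t_i)^d]$ has rank greater than $d$.

Write $H_{ij}=\mathbf a(t_i)^T\mathbf b(t_j)$, with $\mathbf a$ and $\mathbf b$ taking values in $\mathbb C^k$. Apply Lemma 5.2 to each of them. The polynomials $\mu_a$ and $\mu_b$ have at most $dk$ zeros each. Hence some $H_{ij}\ne0$ has $\mu_a(t_i)\mu_b(t_j)\ne0$. Put
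$$\tilde{\mathbf a}(X)=Q_a(X)\mathbf a(t_i),\qquad\tilde{\mathbf b}(Y)=Q_b(Y)\mathbf b(t_j).$$

By (a), the rules $\rho\,\mathbf a\mapsto\rho\,\tilde{\mathbf a}$ and $\rho\,\mathbf b\mapsto\rho\,\tilde{\mathbf b}$, for $\deg\rho\le d$, define linear maps. Their tensor product sends $\widehat H$ to
$$f(X,Y)=(Y-X)^d\,\tilde{\mathbf a}(X)^T\tilde{\mathbf b}(Y).$$
So $f$ is a sum of $\operatorname{rank}\widehat H$ products of a function of $X$ and a function of $Y$. By (b), $f$ is not zero. It vanishes along $X=Y$ to some order $o\ge d$.

At a generic point of the diagonal, the matrix $[\partial_X^p\partial_Y^qf]_{p,q=0}^o$ has zero entries for $p+q<o$ and nonzero entries for $p+q=o$. It is therefore nonsingular, and $\operatorname{rank}\widehat H\ge o+1>d$. This proves the exact statement.

Now let $\eta$ be the left-hand side of (6.1). One may assume $\eta\le1/2$. Put $A_{ij}=\max(|H_{ij}|,1/2)$, and let the permutation $\sigma$ maximize $\prod_iA_{i\sigma(i)}$. Linear programming duality for the assignment problem gives positive numbers $p_i,q_j$ with $p_iA_{ij}q_j\le1$, and with equality when $j=\sigma(i)$. In particular, $p_iq_j\le2$.

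Call $i$ *weak* if $|H_{i\sigma(i)}|<1/2$. A weak index is not fixed by $\sigma$. If $i$ and $j=\sigma(i)$ were both weak, replacing $i\to j\to\sigma(j)$ by $i\to\sigma(j)$ and $j\to j$ would at least double the product. Hence at least $M/2=2dk+1$ indices are not weak.

Rescale the entries of $H$ and $W$ by $p_iq_j$. The ranks are unchanged, and the error is at most $2\eta$. The new $H$ has entries of modulus at most $1$, with equality for $2dk+1$ entries in distinct rows and columns. The new $W$ has entries of modulus at most $2$.

For given $\kappa$, the triples $(t,H,W)$ satisfying these spacing, rank, and modulus conditions form a compact set. On it the error is positive, by the exact statement. Its minimum is a positive nonincreasing semialgebraic function of $\kappa$, and (6.1) follows. ∎

### 6.2. The number of LMIs.

**THEOREM 6.2.** *Let $m\ge2$, $0<\varepsilon\le1/3$, and $k<(n+1)m$. Suppose that an $\varepsilon$-accurate cone is represented by $R$ LMIs of order $k$. Then $d=\lfloor k/m\rfloor$ is at least $1$ and, with $R_0$ as in (4.2),*
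$$R\ \ge\ c\,R_0^{\,2d/(2d+1)}\exp\!\big(-C\sqrt{\log R_0}\big),\tag{6.2}$$
*where the positive constants $c$ and $C$ depend only on $k$.*

*Proof.* Apply Proposition 5.1, with $s=1$, to the real symmetric matrices satisfying (4.1). After division by $(1+x^2)^{n/2}$, the resulting spaces give (5.1) for $\Phi$ in place of $P$. In each space, the last components span dimension at most $d$. Since $\Phi=I$ has a decomposition, $d\ge1$.

Put
$$\ell=\lfloor n/d\rfloor,\qquad\Theta=(\ell^{2d}/\varepsilon)^{1/(2d+1)}.$$
Then $(R_0/2)^{2d/(2d+1)}\le\Theta\le R_0$. It suffices to prove $R\ge c\,\Theta\exp(-C\sqrt{\log\Theta})$.

The cone has interior points in $\mathcal H$ and contains no line, so $Rk^2\ge\dim\mathcal H>\ell$. This settles the case $\Theta<\ell$. Assume that $\Theta\ge\ell$, and put
$$J=\lceil\Theta\rceil\ge2,\qquad\tau=(\ell/J)^d\le1.$$
Choose $x_0\in[0,1/J)$ so that all the points $x_i=x_0+i/J$, $0\le i<J$, lie in $\Omega$. Write $x_i=\tan(\theta_i/2)$.

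For each $i$, define the row vector
$$g_i(\theta)=\left(\frac{\sin\frac{\ell(\theta-\theta_i)}2}{\ell\sin\frac{\theta-\theta_i}2}\right)^{\!d}\Big[\ \tau\cos^d\tfrac\theta2\cos^d\tfrac{\theta_i}2,\ \ 0,\dots,0,\ \ \ell^d\sin^d\tfrac{\theta-\theta_i}2\ \Big].$$
The matrix $g_i^Tg_i$ is a trigonometric polynomial of degree at most $d(\ell-1)+d\le n$, and $|g_i|^2\le2$. Hence $\Phi_i=g_i^Tg_i+3\varepsilon I$ satisfies (4.1) with $U=3I$. Furthermore, $g_i(\theta_j)$ is a multiple of $[1,0,\dots,0,(j-i)^d]$, and the first entry of $g_i(\theta_i)$ is at least $2^{-d}\tau$.

The decomposition (5.1) of $\Phi_i$ has at most $k^2R$ terms. One of them, say $\psi^i$, therefore satisfies
$$|\psi^i_1(x_i)|\ge\omega,\qquad\text{where }\ \omega=\frac{2^{-d}\tau}{k\sqrt R}.$$
Set $H_{ij}=\psi_1^i(x_j)/\omega$ and $W_{ij}=\psi^i_m(x_j)/\omega$. The vector $v=[(j-i)^d,0,\dots,0,-1]^T$ is annihilated by $g_i(\theta_j)$, so (5.1) gives
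$$\big|H_{ij}(j-i)^d-W_{ij}\big|\le\omega^{-1}\sqrt{3\varepsilon\big(1+(j-i)^{2d}\big)}.\tag{6.3}$$
There is a set $S$ of at least $J/(kR)$ indices $i$ for which the $\psi^i$ belong to the same space. On $S\times S$, the matrices $H$ and $W$ have ranks at most $k$ and $d$, respectively.

Let $M=4dk+2$, $q=\lceil\sqrt{\log J}\rceil$, and $\kappa=\lceil\exp\sqrt{\log J}\rceil$, so that $\kappa^q\ge J$. Divide $[0,\kappa^q)$ into $\kappa$ equal parts, and repeat the division $q$ times in all. There are two cases.

Suppose first that, at every division, fewer than $2M$ of the parts meet $S$. Then $|S|\le(2M)^q$, and so $R\ge J/(k(2M)^q)$. This is the required bound.

Otherwise, at some division at least $2M$ parts meet $S$. Taking one point from every other such part gives $M$ points of $S$, of diameter $\Delta\ge1$, with mutual distances at least $\Delta/\kappa$. Map them affinely into $[0,1]$ and divide (6.3) by $\Delta^d$. Lemma 6.1 gives $\sqrt{6\varepsilon}/\omega\ge\kappa^{-C}$, that is,
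$$R\ge\frac{\kappa^{-2C}}{6k^24^d}\cdot\frac{\tau^2}{\varepsilon}.$$
Since $\tau^2/\varepsilon=\Theta^{2d+1}/J^{2d}\ge4^{-d}\Theta$, the required bound follows again. ∎

**COROLLARY 6.3.** *Fix $m\ge2$, $n\ge1$, and $0<\gamma<1$. Let $k_\varepsilon$ be the least order for which some $\varepsilon$-accurate cone is represented by at most $\varepsilon^{-\gamma}$ LMIs. For $1\le d\le n$ and all sufficiently small $\varepsilon$:*

(i) *$k_\varepsilon=md$ if $\frac1{2d}<\gamma<\frac1{2d-1}$;*

(ii) *$md\le k_\varepsilon\le m(d+1)$ if $\frac1{2d+1}\le\gamma\le\frac1{2d}$;*

(iii) *$k_\varepsilon=m(n+1)$ if $\gamma<\frac1{2n+1}$.*

*Proof.* The upper bounds come from Theorems 4.2 and 2.1. Let $1\le d\le n+1$. By Theorem 6.2, an order below $md$ is either impossible or requires at least $\varepsilon^{-1/(2d-1)+o(1)}$ LMIs. This gives the lower bounds. ∎

For $m\ge2$, lowering the order in Theorem 2.1 by a single unit thus already costs a power of $1/\varepsilon$.

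## 7. Matrices with few monomials.

Let $N\ge13$ be odd, and put $n=6N$. Let $\mathcal V_N\subset\mathcal H$ consist of the matrices supported on the 91 monomials
$$x^{i+jN},\qquad i,j\ge0,\quad i+j\le12.$$
For $m=1$, the cone $\mathcal V_N\cap\mathcal K$ is represented by LMIs of order $46$ for every $N$ [2]. The matrix case is different.

**THEOREM 7.1.** *Let $m\ge2$. If $\mathcal V_N\cap\mathcal K$ is represented by finitely many LMIs of order $k$, then*
$$k\ge\lfloor m/2\rfloor\,\frac N{12}=\lfloor m/2\rfloor\,\frac n{72}.$$

*Proof.* Put $k'=k/\lfloor m/2\rfloor$, and suppose that $12k'<N$. Apply Proposition 5.1, with $s=2$, to the real symmetric members of the cone, and keep only the last two components. This gives finitely many spaces of pairs $\psi=(\psi_1,\psi_2)$, each of dimension at most $k'$. They provide (5.1) for all real nonnegative $2\times2$ matrices with the given support. Restrict them to an open interval $I\subset\Omega\cap(0,\infty)$.

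*Step 1: extension off the curve.* For each space, let $\mathbf e$ be a column of at most $2k'$ functions spanning all the components of its elements. Apply Lemma 5.2 with $d=6$ and $\Gamma=\{(x,x^N):x\in I\}$. The polynomial $\mu(X,Y)$ has degree at most $12k'<N$ in $X$. Distinct monomials of $\mu$ thus remain distinct on $\Gamma$, and $\mu(x,x^N)\not\equiv0$. Choose $y\in I$ at which none of these finitely many polynomials vanishes.

By (a), the rule
$$\rho(x,x^N)\,\mathbf e(x)\ \longmapsto\ \rho(X,Y)\,Q(X,Y)\,\mathbf e(X)\tag{7.1}$$
is a well-defined linear map from a finite-dimensional space of analytic functions on $I$ to analytic germs at $(y,y^N)$. By (b), each image restricts on $\Gamma$ to the original function. Denote the image of $\psi_i$ by $\Psi_i$. For $p\in\mathcal P$, the image of $p\psi_i$ is $p\Psi_i$. We use the local coordinates
$$u=X-y,\qquad w=Y-y^N.$$

*Step 2: a nearly singular family.* In this step, $u=x-y$ and $w=x^N-y^N$. Since $N$ is odd and $y>0$, the quotient $w/u$ is a polynomial of degree $N-1$ that is positive on $\mathbb R$. For $\delta>0$, put
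$$a=u^{11}w+\delta u^8,\qquad c=uw^{11}+\delta w^8,$$
$$b=u^6w^6+\tfrac\delta2u^3w^3(u^2+w^2)-\tfrac{\delta^2}8(u^2-w^2)^2.$$
For $x\ne y$, the numbers $\alpha=\delta/(u^3w)$ and $\beta=\delta/(uw^3)$ are positive. With $p=1+(\alpha+\beta)/2$ and $q=(\alpha-\beta)/2$, one has
$$a=u^{11}w(1+\alpha),\qquad c=uw^{11}(1+\beta),\qquad b=u^6w^6(p-q^2/2).$$
The number $z=\sqrt{(1+\alpha)(1+\beta)}=\sqrt{p^2-q^2}$ lies in $[1,p]$, so
$$0\le z-\Big(p-\frac{q^2}2\Big)=\frac{q^2(p+z-2)}{2(p+z)}\le(\alpha+\beta)^3.$$
It follows that, on all of $\mathbb R$,
$$|\sqrt{ac}-b|\le\delta^3\Big(\frac wu+\frac uw\Big)^3\le\gamma\,\delta^3(1+x^{4N}),\tag{7.2}$$
where $\gamma$ depends only on $y$ and $N$. The matrix
$$P_\delta=\begin{bmatrix}a&b\\b&c\end{bmatrix}+\gamma\,\delta^3(1+x^{4N})I_2$$
is therefore nonnegative on $\mathbb R$. Its entries have total degree at most $12$ in $(x,x^N)$, so it has the given support.

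*Step 3: the contradiction.* Decompose $P_\delta$ as in (5.1), with a fixed number of terms $\psi^\delta$ from each space. The terms stay bounded as $\delta\downarrow0$. Along a sequence, they converge to limits $\psi^0$ with
$$\sum|\psi_1^0(x)|^2=(x-y)^{11}(x^N-y^N).\tag{7.3}$$

Let $I'\subset I$ be a compact interval to the right of $y$. For $v=(\sqrt c,-\sqrt a)^T$, (7.2) gives $v^TP_\delta v=\mathcal O(\delta^3)$ on $I'$. Every term thus satisfies $\psi_1^\delta\sqrt c-\psi_2^\delta\sqrt a=\mathcal O(\delta^{3/2})$. Multiplying by $\sqrt{uw}$ and expanding in $\delta$ yields
$$\psi_1^\delta\big(uw^6+\tfrac\delta2w^3\big)-\psi_2^\delta\big(u^6w+\tfrac\delta2u^3\big)=\mathcal O(\delta^{3/2})\quad\text{on }I'.$$

The left-hand side lies in the domain of (7.1). By analyticity, the supremum over $I'$ is a norm on that finite-dimensional space. Hence every Taylor coefficient of
$$\Psi_1^\delta\big(uw^6+\tfrac\delta2w^3\big)-\Psi_2^\delta\big(u^6w+\tfrac\delta2u^3\big)\tag{7.4}$$
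in the now independent variables $u$ and $w$ is $\mathcal O(\delta^{3/2})$.

Letting $\delta\to0$ gives $w^5\Psi_1^0=u^5\Psi_2^0$. So $\Psi^0=\lambda\cdot(u^5,w^5)$ for some analytic germ $\lambda$. Next, reduce (7.4) modulo the ideal $(u^6,w^6)$, divide by $\delta$, and let $\delta\to0$. The result is
$$\lambda\,(u^5w^3-u^3w^5)\in(u^6,w^6).$$
The coefficients of $u^5w^3$, $u^5w^4$, and $u^4w^5$ show that $\lambda$ has no constant or linear term.

Every $\psi_1^0$ therefore vanishes at $y$ to order at least $7$, and the left-hand side of (7.3) vanishes to order at least $14$. The right-hand side vanishes to order exactly $12$, a contradiction. ∎

On these subspaces, whose dimension $91m^2$ does not depend on $n$, the order $(n+1)m$ of Theorem 2.1 is thus optimal up to an absolute factor.

## 8. Conclusion.

For generic constraints in $r\le2nm$ variables, the Gram matrix of [8] can be replaced exactly by blocks of order $1+\lfloor r/2\rfloor$. For the whole cone, it can be replaced to relative accuracy $\varepsilon$ by $\mathcal O\big((n/d)\varepsilon^{-1/(2d)}\big)$ blocks of order $md$. When $m\ge2$, the first reduction fails for some special subspaces, and the second is close to the best possible. Both obstructions come from matrices that are nearly of rank one along the entire contour.

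Three questions are not settled here. Theorem 3.1 rests on compactness and gives no bound on the number of LMIs. The optimal exponent of $1/\varepsilon$ is located only between $1/(2d+1)$ and $1/(2d)$. Finally, Theorem 6.2 uses the freedom of $U$ in (4.1), and it is not claimed for approximations that are accurate only for scalar $U$.
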